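\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\NUM}{\mathbf{NUM}}
\newcommand{\IN}{\mathbf{IN}}
\newcommand{\OUT}{\mathbf{OUT}}
\newcommand{\LOSS}{\mathbf{LOSS}}
\newcommand{\PLUS}{\mathbf{PLUS}}
\newcommand{\DUR}{\mathrm{DUR}}
\newcommand{\DOR}{\mathrm{DOR}}
\newcommand{\FC}{\mathrm{FC}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\E}{\mathcal{E}_S}
\newcommand{\tE}{\tilde{\mathcal{E}}_S}

\begin{document}

\title{A Short Correctness Proof for Online State Estimation in
Discrete-Event Systems over FIFO Channels with Bounded Delays and Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a networked discrete-event system (DES), both observations and control
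actions may arrive late or not at all. Hou, Ji, Wang, Weng, and Li gave an
online state estimator for such systems, assuming first-in-first-out channels
with bounded delays and bounded numbers of consecutive losses. They proved
that it is exact on every observation that the closed loop can produce. In
this paper, we give a shorter proof of their theorem under the same
assumptions. We show that the set of closed-loop states consistent with such
an observation is the Cartesian product of the computed estimate and a single
supervisor state. Thus the estimator is the classical observer of the closed
loop with one component deleted. One induction on the observation establishes
this identity and replaces the three inductions, with twelve cases in total,
of the original proof. As an application, we recover the result on which the
synthesis of safe networked supervisors rests.
\end{abstract}

\begin{IEEEkeywords}
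Networked DESs, state estimation, observer, communication delays and losses.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} supervisor that sees only some events of a DES must act on
a state estimate, that is, on the set of plant states compatible with what it
has seen. For a fixed automaton, this set is computed by the subset
construction known as the observer \cite{CL,Yin}. In supervisor synthesis, the
closed loop is not fixed in advance. The estimate is then updated online, by
alternating an observable reach with an unobservable reach under the latest
control action \cite{YL}.

When the plant and the supervisor communicate over a network, messages can be
delayed or lost in both directions \cite{Lin}. One way to handle this is to
make the contents of the channels part of the state \cite{LHYL,LZTWS}. For
control delays, Liu \emph{et al.} \cite{Liu} gave an online estimator that
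uses the history of control decisions. Hou \emph{et al.} \cite{Hou} treated
delays and losses in both channels, assuming that the channels are
first-in-first-out (FIFO) and that the delays and the numbers of consecutive
losses are bounded. They modeled the closed loop under a supervisor $S$ by a
communication automaton $G_S$. Their main theorem \cite[Theorem~1]{Hou} states
that, for every observation that $G_S$ can produce, their estimator returns
exactly the possible plant states. Its proof treats the two inclusions
separately, translating steps of the estimator into transitions of $G_S$ and
then translating back.

In this paper, we prove the same theorem through a single equality of sets.
Hou \emph{et al.} note that the observer of $G_S$ would give the estimate, but
they set it aside because $S$ is unknown during synthesis
\cite[end of Sec.~III]{Hou}. This prevents the \emph{algorithm} from using the
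observer. It does not prevent the \emph{proof} from using it, since the
theorem concerns one supervisor at a time. Specifically, we show that after
any observation $t$ that $G_S$ can produce,
\[
\text{observer state of } G_S
=(\text{online estimate for } t)\times\{\text{supervisor state after } t\}.
\]
The theorem follows by projecting both sides onto the plant component.

The model, the estimator, and the theorem are due to \cite{Hou}. The observer
recursion is classical; see \cite[Proposition~1]{Yin} and, for its counterpart
in games, \cite[Lemma~2.1]{CDHR}. Our contribution is only the simpler proof.
It uses no result of these papers.

Section II fixes the notation, and Section III recalls the closed-loop model.
Section IV recalls the estimator and contains the whole proof. Section V
compares it with the original one. Section VI draws the consequence for
synthesis, and Section VII concludes. A side fact about the size of the queues
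is proved in the Appendix.

\section{Preliminaries}

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$.
Transition functions may be partial and are extended to strings as usual; we
write $\delta(q,s)!$ when $\delta(q,s)$ is defined. The empty string is
$\varepsilon$, and $\mathcal{L}(\cdot)$ denotes the generated language. Let
$\Sigma_o$ and $\Sigma_{uc}$ be the sets of observable and of uncontrollable
events. The control actions form the set
$\Pi=\{\pi:\Sigma_{uc}\subseteq\pi\subseteq\Sigma\}$.

A networked supervisor $S=(A,\gamma)$ consists of a deterministic automaton
$A=(X,\Sigma_o,\xi,x_0)$, with $\xi$ total, and a map $\gamma:X\to\Pi$. After
receiving $t\in\Sigma_o^*$, it issues $S(t)=\gamma(\xi(x_0,t))$.

The assumptions on the network are those of \cite{Hou}: (i) both channels are
FIFO; (ii) an observation waits for at most $N_o$ plant events, and a control
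action for at most $N_c$; (iii) at most $N_{l,o}$ observations and at most
$N_{l,c}$ control actions are lost consecutively; (iv) the actuator starts
with $S(\varepsilon)$ and afterwards applies the last action it received. The
four bounds are arbitrary nonnegative integers.

A \emph{queue} $w$ is a finite sequence of pairs (message, age), where ages
are nonnegative integers. We write $w^+$ for $w$ with every age increased by
one, and $w\setminus i$ for $w$ with its $i$th pair deleted. If
$w\neq\varepsilon$, its first pair is $(\hd(w),\NUM(w))$. We put
$\NUM(\varepsilon)=0$, and a condition on $\hd(w)$ always includes
$w\ne\varepsilon$. Finally, let $\langle\sigma\rangle=(\sigma,0)$ for
$\sigma\in\Sigma_o$, and $\langle\sigma\rangle=\varepsilon$ for
$\sigma\in\Sigma\setminus\Sigma_o$.

\section{Dynamics of the Controlled System}

In this section, we recall the communication automaton
$G_S=(\tilde Q,\tilde\Sigma,\tilde\delta,\tilde q_0)$ of
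\cite[Sec.~III]{Hou}. Its states are the tuples $(q,x,n,\phi,y,m,p)$. Here
$q\in Q$ is the plant state, $x$ is the queue of undelivered observations,
$\phi\in\Pi$ is the action in force, $y$ is the queue of undelivered actions,
and $p\in X$ is the supervisor state. The integers $n$ and $m$ count
consecutive losses in the two channels. The initial state is
$\tilde q_0=(q_0,\varepsilon,0,S(\varepsilon),\varepsilon,0,x_0)$.

The alphabet $\tilde\Sigma$ has five disjoint kinds of events: a plant event
$\sigma\in\Sigma$, the loss $o(i)$ of the $i$th queued observation, the loss
$c(i)$ of the $i$th queued action, the execution $g(\pi)$ of $\pi\in\Pi$, and
the delivery $f(\sigma)$ of $\sigma\in\Sigma_o$ to the supervisor. From
$(q,x,n,\phi,y,m,p)$, they lead to the following states:
\begin{align}
\sigma:\quad
 &(\delta(q,\sigma),\,x^+\langle\sigma\rangle,\,n,\,\phi,\,y^+,\,m,\,p)
 &&\text{if } \delta(q,\sigma)!,\ \sigma\in\phi,\notag\\
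 &&&\quad \NUM(x^+)\le N_o,\ \NUM(y^+)\le N_c; \tag{T1}\\
o(i):\quad
 &(q,\,x\setminus i,\,n+1,\,\phi,\,y,\,m,\,p)
 &&\text{if } 1\le i\le|x|,\ n+1\le N_{l,o}; \tag{T2}\\
c(i):\quad
 &(q,\,x,\,n,\,\phi,\,y\setminus i,\,m+1,\,p)
 &&\text{if } 1\le i\le|y|,\ m+1\le N_{l,c}; \tag{T3}\\
g(\pi):\quad
 &(q,\,x,\,n,\,\pi,\,y\setminus 1,\,0,\,p)
 &&\text{if } \hd(y)=\pi; \tag{T4}\\
f(\sigma):\quad
 &(q,\,x\setminus 1,\,0,\,\phi,\,y\,(\gamma(p'),0),\,m,\,p')
 &&\text{if } \hd(x)=\sigma,\text{ where } p'=\xi(p,\sigma). \tag{T5}
\end{align}
A transition is undefined when its condition fails.

For $\mu\in\tilde\Sigma^*$, let $\psi(\mu)$ be the subsequence of its plant
events. Let $O(\mu)\in\Sigma_o^*$ be obtained by replacing each $f(\sigma)$
with $\sigma$ and erasing all other events of $\mu$. This is the string
received by the supervisor, written $f^{-1}(\psi^f(\mu))$ in \cite{Hou}.

\begin{definition}[{\cite[Definition~2]{Hou}}]
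Call $t\in\Sigma_o^*$ \emph{feasible} if $t\in O(\mathcal L(G_S))$. The
networked state estimate of a feasible $t$ is
\[
\E(t)=\{\delta(q_0,\psi(\mu)):\mu\in\mathcal L(G_S),\ O(\mu)=t\}.
\]
\end{definition}

In \cite{Hou}, bounds on the queues and counters are built into the state
space. We have left them out. This changes nothing, because they hold
automatically.

\begin{proposition}\label{prop:bounds}
In every reachable state of $G_S$, the ages in $x$ are at most $N_o$, the ages
in $y$ are at most $N_c$, and
$|x|\le N_o+1$, $|y|\le N_o+N_c+1$, $n\le N_{l,o}$, $m\le N_{l,c}$.
\end{proposition}

Proposition~\ref{prop:bounds} is proved in the Appendix. The proof of the main
theorem does not use it.

\section{Online Networked State Estimation}

In this section, we first recall the estimator of \cite[Sec.~IV]{Hou} and then
prove that it is exact.

\subsection{The estimator}

An \emph{augmented state} is a triple $(q,\theta_o,\theta_c)$, where
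$\theta_o=(x,n)$ and $\theta_c=(\phi,y,m)$ are the observation and control
channel configurations. These are updated by the operations
\begin{equation}\label{eq:ops}
\begin{aligned}
\IN^{obs}(\theta_o,\sigma)&=(x^+\langle\sigma\rangle,\,n), &\qquad
\IN^{ctr}(\theta_c,\pi)&=(\phi,\,y\,(\pi,0),\,m),\\
\OUT^{obs}(\theta_o)&=(x\setminus1,\,0), &
\OUT^{ctr}(\theta_c)&=(\hd(y),\,y\setminus1,\,0),\\
\LOSS^{obs}(\theta_o,i)&=(x\setminus i,\,n+1), &
\LOSS^{ctr}(\theta_c,i)&=(\phi,\,y\setminus i,\,m+1),\\
&&\PLUS(\theta_c)&=(\phi,\,y^+,\,m).
\end{aligned}
\end{equation}
The estimator alternates two steps, each acting on a set $Z$ of augmented
states.

\emph{Step 1:} When $\pi\in\Pi$ is issued, form the starting set
\[
B(Z,\pi)=
\begin{cases}
\{(q_0,(\varepsilon,0),(\pi,\varepsilon,0))\} & \text{if } Z=\emptyset,\\
\{(q,\theta_o,\IN^{ctr}(\theta_c,\pi)):(q,\theta_o,\theta_c)\in Z\}
 & \text{if } Z\neq\emptyset.
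\end{cases}
\]
The \emph{delayed unobservable reach} $\DUR(Z,\pi)$ is the least set that
contains $B(Z,\pi)$ and, together with any $(q,\theta_o,\theta_c)$, contains
\begin{align}
&(\delta(q,\sigma),\,\IN^{obs}(\theta_o,\sigma),\,\PLUS(\theta_c))
 &&\text{if } \delta(q,\sigma)!,\ \sigma\in\phi,\notag\\
 &&&\quad \NUM(x^+)\le N_o,\ \NUM(y^+)\le N_c; \tag{E1}\\
&(q,\,\LOSS^{obs}(\theta_o,i),\,\theta_c)
 &&\text{if } 1\le i\le|x|,\ n+1\le N_{l,o}; \tag{E2}\\
&(q,\,\theta_o,\,\LOSS^{ctr}(\theta_c,i))
 &&\text{if } 1\le i\le|y|,\ m+1\le N_{l,c}; \tag{E3}\\
&(q,\,\theta_o,\,\OUT^{ctr}(\theta_c))
 &&\text{if } y\neq\varepsilon. \tag{E4}
\end{align}

\emph{Step 2:} When $\sigma\in\Sigma_o$ is received, form the \emph{delayed
observable reach}
\[
\DOR(Z,\sigma)=\{(q,\OUT^{obs}(\theta_o),\theta_c):
(q,\theta_o,\theta_c)\in Z,\ \hd(x)=\sigma\}.
\]

\begin{definition}[{\cite[Definition~5]{Hou}}]\label{def:est}
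The augmented state estimate of a feasible string is given by
\[
\tE(\varepsilon)=\DUR(\emptyset,S(\varepsilon)),\qquad
\tE(t\sigma)=\DUR\big(\DOR(\tE(t),\sigma),\,S(t\sigma)\big).
\]
\end{definition}

The output of the estimator is $\FC(\tE(t))$, where $\FC$ takes a set of
tuples to the set of their first components.

\subsection{Exactness of the estimator}

We regard a state $(q,x,n,\phi,y,m,p)$ of $G_S$ as the pair $(z,p)$, where $z$
is the augmented state $(q,(x,n),(\phi,y,m))$. Let $U$ be the set of all
events in $\tilde\Sigma$ other than the deliveries $f(\sigma)$. For
$W\subseteq\tilde Q$ and $L\subseteq\tilde\Sigma^*$, put
\[
W\cdot L=\{\tilde\delta(w,\mu):w\in W,\ \mu\in L,\ \tilde\delta(w,\mu)!\},
\]
so that $W\cdot(KL)=(W\cdot K)\cdot L$. The states of $G_S$ consistent with
$t\in\Sigma_o^*$ form the set
\[
R(t)=\{\tilde q_0\}\cdot O^{-1}(t),
\]
which is nonempty exactly when $t$ is feasible. We have
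$O^{-1}(\varepsilon)=U^*$, and cutting a string at its last delivery gives
$O^{-1}(t\sigma)=O^{-1}(t)\,f(\sigma)\,U^*$. This yields the usual observer
recursion
\begin{equation}\label{eq:obs}
R(\varepsilon)=\{\tilde q_0\}\cdot U^*,\qquad
R(t\sigma)=\big(R(t)\cdot f(\sigma)\big)\cdot U^*.
\end{equation}
We now evaluate its two operations on sets with a single supervisor state.

\begin{proposition}\label{prop:step}
Let $Z$ be a set of augmented states, $\pi\in\Pi$, $p\in X$,
$\sigma\in\Sigma_o$, and $p'=\xi(p,\sigma)$. Then
\begin{align}
(B(Z,\pi)\times\{p\})\cdot U^*&=\DUR(Z,\pi)\times\{p\},\label{eq:silent}\\
(Z\times\{p\})\cdot f(\sigma)&=B\big(\DOR(Z,\sigma),\gamma(p')\big)\times\{p'\}
\quad\text{if the left side is nonempty.}\label{eq:deliver}
\end{align}
\end{proposition}

\begin{proof}
The transitions on $U$ are (T1)--(T4), and they neither read nor change $p$.
Substituting \eqref{eq:ops} into (E1)--(E4) gives, line for line, (T1)--(T4)
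with $p$ omitted; in the last line, the executed action is $\hd(y)$. Hence
each side of \eqref{eq:silent} consists of the pairs $(z,p)$ such that $z$
arises from an element of $B(Z,\pi)$ by zero or more applications of these
four rules.

By (T5) and \eqref{eq:ops}, the left side of \eqref{eq:deliver} is
\[
\big\{(q,\OUT^{obs}(\theta_o),\IN^{ctr}(\theta_c,\gamma(p'))):
(q,\theta_o,\theta_c)\in Z,\ \hd(x)=\sigma\big\}\times\{p'\}.
\]
If this set is nonempty, so is $\DOR(Z,\sigma)$. The first factor is then
$B(\DOR(Z,\sigma),\gamma(p'))$ by definition.
\end{proof}

The second assertion of the next theorem is \cite[Theorem~1]{Hou}.

\begin{theorem}\label{thm:main}
Let $G$ be a plant and $S$ a networked supervisor, connected as in Section
III. For every feasible $t$,
\begin{equation}\label{eq:product}
R(t)=\tE(t)\times\{\xi(x_0,t)\}.
\end{equation}
Consequently, $\FC(\tE(t))=\E(t)$.
\end{theorem}

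\begin{proof}
We use induction on $|t|$. Since
$\{\tilde q_0\}=B(\emptyset,S(\varepsilon))\times\{x_0\}$, the case
$t=\varepsilon$ follows from \eqref{eq:obs} and \eqref{eq:silent}.

Let $t\sigma$ be feasible. Put $p=\xi(x_0,t)$ and $p'=\xi(x_0,t\sigma)$, so
that $\gamma(p')=S(t\sigma)$. As $R(t\sigma)\neq\emptyset$, both $R(t)$ and
$R(t)\cdot f(\sigma)$ are nonempty by \eqref{eq:obs}. Therefore the induction
hypothesis and \eqref{eq:deliver} apply, and
\begin{align*}
R(t\sigma)
&=\big((\tE(t)\times\{p\})\cdot f(\sigma)\big)\cdot U^*
 &&\text{by \eqref{eq:obs} and the hypothesis}\\
&=\big(B(\DOR(\tE(t),\sigma),S(t\sigma))\times\{p'\}\big)\cdot U^*
 &&\text{by \eqref{eq:deliver}}\\
&=\tE(t\sigma)\times\{p'\}
 &&\text{by \eqref{eq:silent} and Definition~\ref{def:est}.}
\end{align*}
This proves \eqref{eq:product}.

Rule (T1) applies $\delta$ to the first component of a state, and the other
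rules leave that component fixed. So the first component of
$\tilde\delta(\tilde q_0,\mu)$ is $\delta(q_0,\psi(\mu))$ for every
$\mu\in\mathcal L(G_S)$. Hence $\E(t)=\FC(R(t))=\FC(\tE(t))$.
\end{proof}

\begin{remark}
The proof does not need $X$ to be finite. Taking $X=\Sigma_o^*$ shows that
Theorem~\ref{thm:main} holds for every map $S:\Sigma_o^*\to\Pi$. Also, by
\eqref{eq:product}, the augmented states computed along a feasible string obey
the bounds of Proposition~\ref{prop:bounds}. They therefore lie in the finite
configuration spaces of \cite{Hou}.
\end{remark}

The nonemptiness check in the proof is needed because Step 1 reads the empty
set as the signal to initialize.

\begin{example}
Let $\Sigma=\Sigma_o=\{\alpha\}$, and let $\delta(q_0,\alpha)=q_1\neq q_0$ be
the only transition of $G$. Let all four bounds be zero, and let $S$ always
issue $\pi=\{\alpha\}$. Then
\[
\tE(\alpha)=\big\{(q_1,(\varepsilon,0),(\pi,(\pi,0),0)),\
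(q_1,(\varepsilon,0),(\pi,\varepsilon,0))\big\},
\]
so $\E(\alpha)=\{q_1\}$. Both observation queues are empty, and hence
$\DOR(\tE(\alpha),\alpha)=\emptyset$. Applied to the infeasible string
$\alpha\alpha$, the recursion would restart and return
$\DUR(\emptyset,\pi)\ne\emptyset$, although $R(\alpha\alpha)=\emptyset$. Thus
the restriction to feasible strings, which \cite{Hou} also makes, cannot be
dropped.
\end{example}

\section{Comparison with the Existing Work}

In this section, we compare the argument with that of \cite{Hou}, which is the
only earlier proof of the theorem known to us. That proof has three parts.
\begin{enumerate}
\item \cite[Proposition~1]{Hou} identifies the plant and supervisor components
of a reachable state. It is an induction on the strings of $G_S$, with three
cases.
\item \cite[Proposition~3]{Hou} realizes each computed augmented state by a
string of $G_S$. It is an induction on observations. Each step iterates
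\cite[Claim~1]{Hou}, which has four cases.
\item \cite[Proposition~4]{Hou} shows that each string of $G_S$ leads to a
computed augmented state. It is another induction on the strings of $G_S$,
with five cases.
\end{enumerate}

Identity \eqref{eq:product} contains the second part, the third part, and the
supervisor half of the first. The plant half is the remark on first components
that ends the proof of Theorem~\ref{thm:main}.

The saving has two sources. First, the induction hypothesis carries the
supervisor state. The action issued at a delivery is therefore known to be
$S(t\sigma)$ for all of $R(t)$ at once, and no separate lemma is needed.
Second, everything between two deliveries is treated as one reachability
operation, which the estimator and $G_S$ generate by the same four rules. Each
step is then an equality, and no string of $G_S$ has to be constructed from a
computation of the estimator or converted into one. What remains of the case
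analysis is the substitution in Proposition~\ref{prop:step}, where each of the
five transition rules is matched with the estimator once.

The general results \cite[Proposition~1]{Yin} and \cite[Lemma~2.1]{CDHR}
correspond to \eqref{eq:obs}, which we derived directly. They do not identify
the observer with the estimator of \cite{Hou}. Lin \emph{et al.} \cite{LZTWS}
take a related view for a different channel model: they absorb the channels
into the plant in order to apply non-networked synthesis. The present proof
needs no such transformation, as it works in $G_S$ itself.

\section{Application}

In this section, we recover the safety guarantee of \cite[Sec.~VI]{Hou}. Given
a set $Q_H\subseteq Q$ of safe states, call $S$ \emph{networked safe} if
$\delta(q_0,\psi(\mu))\in Q_H$ for all $\mu\in\mathcal L(G_S)$.

Extending a construction of Yin and Lafortune \cite{YL}, Hou \emph{et al.}
arrange the steps of the estimator in a networked bipartite transition system
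$T$. Its $Y$-states are sets $Y$ of augmented states, the initial one being
$\emptyset$. Its $Z$-states are pairs $(Z,\pi)$ of such a set and a control
action. Its edges are
\[
Y\xrightarrow{\ \pi\ }(\DUR(Y,\pi),\pi),\qquad
(Z,\pi)\xrightarrow{\ \sigma\ }\DOR(Z,\sigma).
\]
The \emph{walk} of $S$ along $t=\sigma_1\cdots\sigma_k$ starts at $\emptyset$
and follows the labels
$S(\varepsilon),\sigma_1,S(\sigma_1),\ldots,\sigma_k,S(t)$.

\begin{corollary}\label{cor:safe}
If $t$ is feasible and the walk of $S$ along $t$ ends at $(Z,\pi)$, then
$\FC(Z)=\E(t)$. Hence $S$ is networked safe if and only if
$\FC(Z)\subseteq Q_H$ at the end of every such walk.
\end{corollary}

\begin{proof}
The walk carries out the recursion of Definition~\ref{def:est}, so $Z=\tE(t)$,
and Theorem~\ref{thm:main} gives the first claim. The second follows because
the union of the sets $\E(t)$ over all feasible $t$ is
$\{\delta(q_0,\psi(\mu)):\mu\in\mathcal L(G_S)\}$.
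\end{proof}

The all inclusive networked controller of \cite{Hou} is a subgraph of $T$ in
which every $Z$-state satisfies $\FC(Z)\subseteq Q_H$. A supervisor included
in it has its walks along feasible strings inside that subgraph. Thus
Corollary~\ref{cor:safe} gives \cite[Theorem~2 and Corollary~1]{Hou}.

\section{Conclusion}

We have reproved that the online estimator of Hou \emph{et al.} is exact on
feasible observations, for FIFO channels with bounded delays and bounded
consecutive losses. The supervisor state changes only when an observation is
delivered, so every reachable observer state of the communication automaton
has a single supervisor component. Deleting that component turns the observer
recursion into the online estimator. Exactness, and with it the safety
guarantee used in synthesis, follows by projection.

\begin{thebibliography}{9}

\bibitem{CL} C.~G. Cassandras and S.~Lafortune, \emph{Introduction to Discrete
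Event Systems}, 2nd ed. New York: Springer, 2008.

\bibitem{Yin} X.~Yin, ``Estimation and verification of partially-observed
discrete-event systems,'' arXiv:1903.11413, 2019.

\bibitem{YL} X.~Yin and S.~Lafortune, ``Synthesis of maximally permissive
supervisors for partially-observed discrete-event systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~61, no.~5, 2016.

\bibitem{Lin} F.~Lin, ``Control of networked discrete event systems: Dealing
with communication delays and losses,'' \emph{SIAM J. Control Optim.},
vol.~52, no.~2, 2014.

\bibitem{LHYL} Z.~Liu, J.~Hou, X.~Yin, and S.~Li, ``Modeling and analysis of
networked discrete event systems with multiple control channels,''
arXiv:2004.01876, 2020.

\bibitem{LZTWS} L.~Lin, Y.~Zhu, R.~Tai, S.~Ware, and R.~Su, ``Networked
supervisor synthesis against lossy channels with bounded network delays as
non-networked synthesis,'' arXiv:2103.11273, 2021.

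\bibitem{Liu} Z.~Liu, X.~Yin, S.~Shu, F.~Lin, and S.~Li, ``Online supervisory
control of networked discrete event systems with control delays,'' \emph{IEEE
Trans. Autom. Control}, vol.~67, no.~5, 2022.

\bibitem{Hou} Y.~Hou, Y.~Ji, G.~Wang, C.-Y. Weng, and Q.~Li, ``Online state
estimation for supervisor synthesis in discrete-event systems with
communication delays and losses,'' arXiv:2201.04800, 2022.

\bibitem{CDHR} K.~Chatterjee, L.~Doyen, T.~A. Henzinger, and J.-F. Raskin,
``Algorithms for omega-regular games with imperfect information,'' \emph{Log.
Methods Comput. Sci.}, vol.~3, no.~3, 2007, arXiv:0706.2619.

\end{thebibliography}

\appendix

\subsection{Proof of Proposition~\ref{prop:bounds}}

The length bounds are explained in \cite[Remark~3]{Hou}. A similar count for
an observation channel appears in \cite[Proposition~1]{LZTWS}.

\begin{proof}
The counters increase only in (T2) and (T3), whose conditions bound them.
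Pairs enter a queue at its tail with age zero, and all pairs age together, so
the head is always an oldest pair. Ages increase only in (T1), whose condition
on the heads therefore bounds all ages.

Fix a string of $G_S$ leading to the given state. Assign to each pair of $x$
the occurrence of the plant event that created it. Assign to each pair of $y$
the occurrence whose delivery created it. Both assignments are injective,
since an occurrence is queued at most once and delivered at most once. An
occurrence assigned to a pair of $x$ has been followed by at most $N_o$ plant
events. One assigned to a pair of $y$ has been followed by at most $N_o$ plant
events before its delivery and at most $N_c$ after it. These occurrences thus
lie among the last $N_o+1$ and the last $N_o+N_c+1$ plant events,
respectively.
\end{proof}

\end{document}
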